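# Nonparametric asymptotics for joint models of grid point and response processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the points at which a curve is measured are informative, the dependence between grid and curve can be summarized by the cross-covariances of their principal component scores. Gervini and Baur proved asymptotic normality of penalized likelihood estimators when a fixed basis contains the true functions, and left the nonparametric case open. We treat functions of Hölder smoothness $s$ on a $d$-dimensional domain. For $s>d/2$, we show that the likelihood estimator with a growing basis attains the usual optimal rate for the functions, and is at the same time $\sqrt n$-normal and efficient for the cross-covariances. For every $s>0$, we show that the minimax rate for the cross-covariances is $\max\{n^{-1/2},n^{-4s/(4s+d)}\}$. It is attained by a bias-corrected estimator that is efficient whenever $s>d/4$.

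## 1 Introduction

Longitudinal studies record a few noisy values of a curve for each of $n$ subjects,
$$y_{ij}=G_i(x_{ij})+\eta_{ij},\qquad j=1,\ldots,m_i .$$
The grid points $x_{ij}$ often depend on the curve $G_i$. In online auctions, for instance, the price is observed when someone bids, and a low price may attract bids.

Gervini and Baur (2017) modeled such data as replications of a marked Cox process. Their parameter of interest is the matrix $\Sigma_{uv}$ of covariances between the component scores of the log-intensity and those of the response. Their main result, Theorem 2, gives the limiting distribution of a penalized maximum likelihood estimator when the true functions lie in a fixed finite-dimensional space. They posed the case of a growing basis as an open problem, expecting a rate slower than $\sqrt n$.

This paper solves that problem. The slower rate does affect the functional parameters, but it affects $\Sigma_{uv}$ only if $s<d/4$. We extend the limit theorem of Gervini and Baur, including its penalty bias and variance estimator, to growing spline bases. We then find the exact minimax rate for $\Sigma_{uv}$ at every smoothness level.

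The closest later work is Xu et al. (2024). Without assuming finite rank, they obtain nonparametric uniform rates for the cross-covariance function under three derivatives, and a $\sqrt n$ test of independence. Sang et al. (2022) give rates under a different model of informative times. For noninformative grids, Hall et al. (2006) and Cai et al. (2026) obtain $\sqrt n$ results for eigenvalues of smoothed covariances, while Paul and Peng (2009) and He et al. (2024) obtain rates for spline estimators of the components. To our knowledge, neither efficient estimation nor the minimax rate of $\Sigma_{uv}$ has been established before.

The exponent $4s/(4s+d)$ is familiar from integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our bias correction borrows Taylor expansion with sample splitting from Koltchinskii and Li (2023), and truncation of higher-order terms from Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bound adapts the correlated perturbations of Robins et al. (2009). The likelihood analysis follows the outline of sieve theory (Wong and Shen, 1995; Shen, 1997). What must be added here is control of a latent-variable likelihood whose counts have no exponential moments, together with invertibility and regularity of its information operator.

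## 2 Latent variable model

Let $\mathcal S=[0,1]^d$ and
$$\log\Lambda(x)=\mu(x)+u^T\phi(x),\qquad G(x)=\nu(x)+v^T\psi(x),$$
where $\phi=(\phi_1,\ldots,\phi_{p_1})^T$ and $\psi=(\psi_1,\ldots,\psi_{p_2})^T$, with $p_1,p_2\ge1$ fixed. The score vector $w=(u,v)$ is $N(0,\Sigma)$. The matrix $\Sigma$ has diagonal blocks $\mathrm{diag}(\sigma_u^2)$ and $\mathrm{diag}(\sigma_v^2)$ and off-diagonal block $\Sigma_{uv}$.

Given $w$, the points $x_1,\ldots,x_m$ form a Poisson process with intensity $\Lambda$, and $y_j=G(x_j)+\eta_j$ with independent $N(0,\sigma_\eta^2)$ errors. We observe independent copies $Z_1,\ldots,Z_n$ of $Z=\{(x_j,y_j)\}$.

Write $\theta=(\tau,\beta)$, with $\tau=(\mathrm{vec}\,\Sigma_{uv},\sigma_u^2,\sigma_v^2,\sigma_\eta^2)$ and $\beta=(\mu,\phi,\nu,\psi)$. We regard $\theta$ as a vector-valued function on $\mathcal S$ whose $\tau$-coordinates are constant. The square-integrable functions of this form make up a Hilbert space $\mathcal H$. The Hölder norm $\|\cdot\|_{(s)}$ is the sum of the supremum norms of the derivatives of order less than $s$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

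Fix a constant $M$, as large as desired, and define the convex set
$$\mathcal K=\{\theta:\|\theta\|_\infty\le M,\ \Sigma\ge M^{-1}\mathrm{Id},\ \sigma_\eta^2\ge M^{-1}\}.$$
The parameter space $\Theta$ consists of the $\theta\in\mathcal K$ such that:

- the $\phi_k$s are orthonormal, and so are the $\psi_l$s;
- successive entries of $\sigma_u^2$, and of $\sigma_v^2$, decrease by at least $1/M$;
- $\langle\phi_k,\phi_k^\circ\rangle\ge1/M$ and $\langle\psi_l,\psi_l^\circ\rangle\ge1/M$, for given unit-norm functions $\phi_k^\circ,\psi_l^\circ$ that serve to fix the signs.

Let $\Theta_s=\{\theta\in\Theta:\|\theta\|_{(s)}\le M\}$, which is compact in the supremum norm. A point is called *interior* if it satisfies all the defining inequalities strictly.

The tangent space $\mathcal T_\theta$ is the set of $h\in\mathcal H$ for which all the numbers $c_{kl}(h)=\langle\phi_k,h_{\phi_l}\rangle+\langle\phi_l,h_{\phi_k}\rangle$, and their analogues for $\psi$, vanish. The orthogonal projection $J_\theta$ onto $\mathcal T_\theta$ subtracts $\frac12\sum_lc_{kl}(h)\phi_l$ from $h_{\phi_k}$, and acts similarly on $h_\psi$. Hence $\|h-J_\theta h\|_\infty\le C\|h\|_1$. If $\theta$ and $\theta+h$ both belong to $\Theta$, then
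$$c_{kl}(h)=-\langle h_{\phi_k},h_{\phi_l}\rangle,\qquad\text{so}\qquad\|h-J_\theta h\|_\infty\le C\|h\|_2^2. \tag{1}$$

## 3 Penalized maximum likelihood estimation

Given $w$, $Z$ is a Poisson process on $\mathcal S\times\mathbb R$ with intensity $\lambda_{\beta(x)}(y,w)$, where
$$\lambda_t(y,w)=\exp(t_\mu+u^Tt_\phi)\,\mathsf n(y-t_\nu-v^Tt_\psi)$$
and $\mathsf n$ is the $N(0,\sigma_\eta^2)$ density. The complete and observed log-likelihoods are
$$\ell^c_\theta=\sum_j\log\lambda_{\beta(x_j)}(y_j,w)-\int\Lambda-\tfrac12w^T\Sigma^{-1}w-\tfrac12\log\det(2\pi\Sigma),\qquad \ell_\theta=\log\int e^{\ell^c_\theta}\,dw .$$

Let $\mathcal B$ be a space of tensor-product splines of dimension $q$. We say that $h\in\mathcal H$ is a spline if its $\beta$-coordinates belong to $\mathcal B$. Let $P(f,f')$ be the $L^2$ inner product of the Hessians of $f$ and $f'$. For nonnegative smoothing parameters $\xi$, put
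$$P_\xi(\theta,\theta')=\xi_1P(\mu,\mu')+\xi_2\sum_kP(\phi_k,\phi_k')+\xi_3P(\nu,\nu')+\xi_4\sum_lP(\psi_l,\psi_l'),$$
and $P_\xi(\theta)=P_\xi(\theta,\theta)$. With $\mathbb P_n$ denoting the sample average, $\hat\theta$ is any maximizer of
$$\mathbb P_n\ell_\theta-P_\xi(\theta)$$
over the splines in $\Theta$. This is the estimator of Gervini and Baur, subject to the bounds involving $M$. Under the assumptions below, those bounds are inactive with probability tending to one.

## 4 Asymptotics and inference

We consider functionals $\langle a,\theta\rangle$, where $a\in\mathcal H$ is fixed and $\|a\|_{(s)}<\infty$. They include all linear combinations of the entries of $\Sigma_{uv}$, the variances, and smooth averages of the functional parameters.

Let $S_\theta[h]=D\ell_\theta[h]$ be the score in direction $h$, and let $I_\theta[h,h']=E_\theta S_\theta[h]S_\theta[h']$. We show in the Supplementary Material that $I_\theta$ is bounded and coercive on $\mathcal T_\theta$. So there is a unique $g_\theta\in\mathcal T_\theta$ with
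$$I_\theta[g_\theta,h]=\langle a,h\rangle\quad\text{for all }h\in\mathcal T_\theta. \tag{2}$$
We also show that $g_\theta$ is as smooth as $\theta$, and that $\chi_\theta=S_\theta[g_\theta]$ is the efficient influence function at interior points of $\Theta_s$. The efficiency bound is therefore $V_\theta=E_\theta\chi_\theta^2$. The variance estimator of Gervini and Baur, which inverts the empirical information on the tangent space, can be written as
$$\hat V=\sup\{2\langle a,h\rangle-\mathbb P_nS_{\hat\theta}[h]^2:\ h\in\mathcal T_{\hat\theta}\text{ a spline}\}.$$

For the likelihood estimator we assume the following.

**A1** The true parameter $\theta_0$ is an interior point of $\Theta_s$, with $s>d/2$.

**A2** The splines have equally spaced simple knots and fixed degree at least $\max(3,s)$. Their dimension satisfies $q/n^{d/(4s)}\to\infty$ and $q\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$.

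**A3** $\sqrt n\,\xi\to\kappa$ for a finite $\kappa$, and $\xi=0$ if $s\le2$.

**Theorem 1.** *Under A1–A3:*

*(i)* $\|\hat\theta-\theta_0\|_2^2=O_P(q/n+q^{-2s/d})+o_P(|\xi|)$;

*(ii)* $\sqrt n\langle a,\hat\theta-\theta_0\rangle=\sqrt n\,\mathbb P_n\chi_{\theta_0}-2P_\kappa(\theta_0,g_{\theta_0})+o_P(1)$, *which converges in distribution to* $N(-2P_\kappa(\theta_0,g_{\theta_0}),V_{\theta_0})$;

*(iii)* $\hat V\to V_{\theta_0}$ *in probability.*

Joint normality of $\hat\Sigma_{uv}$ follows by the Cramér–Wold device, and the estimator is efficient if $\kappa=0$. No undersmoothing is required. The choices $q\asymp n^{d/(2s+d)}$ and $|\xi|=O(q/n)$ satisfy the rate conditions, and give both efficiency and the rate $n^{-s/(2s+d)}$ for the functions.

For rougher functions we use a different estimator. It starts from a crude pilot $\tilde\theta$, adds the sample average of $\chi_{\tilde\theta}$, and estimates the remaining bias through a truncated Taylor expansion. The construction is given in Section S5.

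**Theorem 2.** *For every $s>0$ there is an estimator $\hat T_n$ such that, uniformly over $\theta\in\Theta_s$,*
$$\hat T_n-\langle a,\theta\rangle=\mathbb P_n\chi_\theta+O_P(n^{-4s/(4s+d)})+o_P(n^{-1/2}).$$
*In particular, if $s>d/4$ then $\sqrt n(\hat T_n-\langle a,\theta\rangle)\to N(0,V_\theta)$ in distribution. Moreover, $V_{\tilde\theta}$ is uniformly consistent for $V_\theta$.*

The next theorem shows that this rate cannot be improved. Let $r_n=\max\{n^{-1/2},n^{-4s/(4s+d)}\}$.

**Theorem 3.** *Let $s>0$, and suppose $\Theta_s$ has an interior point with $\Sigma_{uv,kl}\ne0$. Then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{T}\ \sup_{\theta\in\Theta_s}\Pr\nolimits_\theta\big(|T-\Sigma_{uv,kl}|\ge c\,r_n\big)\ge\tfrac13,$$
*where the infimum is over all estimators.*

Thus $\Sigma_{uv}$ can be estimated uniformly at the $\sqrt n$ rate if and only if $s\ge d/4$.

## 5 Discussion

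The variance formula derived for a fixed basis remains valid when the basis grows and the true functions are not splines. For temporal data, $\sqrt n$ inference on $\Sigma_{uv}$ does not even require differentiable curves. Theorem 1 needs a Hölder exponent above $1/2$, and Theorem 2 gives efficiency for any exponent above $1/4$.

The results assume finite rank, Gaussian scores and a common smoothness index. Theorem 1 concerns the exact likelihood, not its Laplace approximation. The estimator of Theorem 2 uses $s$ and $M$, and is not designed for practical computation. We have not determined whether the likelihood estimator is efficient for $d/4<s\le d/2$, or whether efficiency is possible at $s=d/4$.

## References

Bickel, P.J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** 381–393.

Birgé, L., and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* **23** 11–29.

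Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer, New York.

Cai, L., Li, W., and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Gervini, D., and Baur, T.J. (2017). Joint models for grid point and response processes in longitudinal and functional data. arXiv:1705.06259. Published in *Statistica Sinica* **30** (2020) 1905–1924.

Hall, P., Müller, H.-G., and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics* **34** 1493–1517.

He, S., Huang, J.Z., and He, K. (2024). Penalized spline estimation of principal components for sparse functional data: rates of convergence. arXiv:2402.05438.

Kerkyacharian, G., and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* **24** 485–507.

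Koltchinskii, V., and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Last, G., and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Paul, D., and Peng, J. (2009). Consistency of restricted maximum likelihood estimators of principal components. *Annals of Statistics* **37** 1229–1271.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

Sang, P., Kong, D., and Yang, S. (2022). Functional principal component analysis with informative observation times. arXiv:2203.14760.

Schumaker, L.L. (2007). *Spline Functions: Basic Theory* (third edition). Cambridge University Press.

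Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics* **25** 2555–2591.

Van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wong, W.H., and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* **23** 339–362.

Xu, G., Zhang, J., Li, Y., and Guan, Y. (2024). Bias-correction and test for mark-point dependence with replicated marked point processes. *Journal of the American Statistical Association* **119** 217–231.

## Supplementary Material

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $q$, or the point $\theta$ in the set under consideration. Directions $h,h_i$ are bounded unless stated otherwise.

### S1 Likelihood bounds

Let $R=1+m+\sum_jy_j^2$ and $\|h\|_Z^2=\sum_j|h(x_j)|^2+\|h\|_2^2$. Define
$$\Omega(h_1,\ldots,h_k)=\sum_\pi\prod_{B\in\pi}\int\prod_{i\in B}|h_i(x)|\,dx,$$
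where $\pi$ ranges over the partitions of $\{1,\ldots,k\}$, and $\Omega=1$ if $k=0$.

We use the Mecke formula (Last and Penrose, 2018, ch. 4). For a Poisson process $Z$ with intensity $\lambda$, and $F$ nonnegative or integrable,
$$E\sum{}^{\ne}F(z_{j_1},\ldots,z_{j_k};Z)=\int EF(z_1,\ldots,z_k;Z\cup\{z_1,\ldots,z_k\})\prod_i\lambda(z_i)\,dz_i,$$
where the sum is over ordered tuples of distinct points.

**Lemma 1.** *The following hold uniformly over $\theta,\theta'\in\mathcal K$.*

*(a) For fixed $b,k\ge0$ and any $e\ge0$, $E_\theta\{(Re^{|w|})^b\sum^{\ne}e(x_{j_1},\ldots,x_{j_k})\}\le C\int e$.*

*(b) For $k\ge1$, $|D^k\ell_\theta[h_1,\ldots,h_k]|\le CR^C\prod_i\|h_i\|_\infty$. If $\theta$ is also bounded in some Hölder norm, any one or two of the factors $\|h_i\|_\infty$ may be replaced by $\|h_i\|_Z$.*

*(c) $I_\theta[h,h]\le E_\theta(D\ell^c_\theta[h])^2\le C\|h\|_2^2$, and the Kullback–Leibler divergence satisfies $\mathrm{KL}(\theta,\theta')\le C\|\theta-\theta'\|_2^2$.*

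*(d) If $|\chi(Z)|\le CR^C$, then $\theta\mapsto E_\theta\chi$ is infinitely differentiable and $|D^kE_\theta\chi[h_1,\ldots,h_k]|\le C\,\Omega(h_1,\ldots,h_k)$.*

*Proof.* Since $\Lambda\le Ce^{C|w|}$, all moments of $Re^{|w|}$ are bounded. Part (a) follows from the Mecke formula applied conditionally on $w$. Direct differentiation gives
$$|D^k\ell^c_\theta[h_1,\ldots,h_k]|\le CR(1+|w|)^C\Big\{\sum_j\prod_i|h_i(x_j)|+\int(1+\Lambda)\prod_i|h_i|\Big\}. \tag{3}$$

For (d), write $D^ke^{\ell^c}=e^{\ell^c}\sum_\pi\prod_{B\in\pi}D^{|B|}\ell^c[h_B]$. Insert (3), split the products of sums into sums over distinct points, and apply (a). The bounds are uniform in $\theta$, so Fubini's theorem justifies differentiation under the integral along segments.

For (c), use $S_\theta[h]=E(D\ell^c_\theta[h]\mid Z)$, (3) and (a). The divergence is at most $E_\theta(\ell^c_\theta-\ell^c_{\theta'})$. In the Taylor expansion of this difference the linear term has mean zero, and (3) and (a) bound the second-order remainder.

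For (b), the conditional density of $w$ given $Z$ is proportional to $e^{-\mathcal E(w)}$, where
$$\mathcal E(w)=\tfrac12w^T\Sigma^{-1}w+\int\Lambda-u^T\sum_j\phi(x_j)+\sum_j\frac{\{y_j-G(x_j)\}^2}{2\sigma_\eta^2}.$$
Put $X=c|w|^2+\int\Lambda$ with $c$ small. Then $\mathcal E\ge X-CR^2$ everywhere, and $\mathcal E\le CR$ for $|w|\le1$. Hence $E(e^{X/2}\mid Z)\le e^{CR^2}$, and so $E(X^b\mid Z)\le C_bR^{2b}$ for every $b\ge1$. Now $D^k\ell_\theta$ is a sum of conditional cumulants of derivatives of $\ell^c_\theta$, so (3) gives the first claim.

If $\|\theta\|_{(s')}\le C$ with $s'\le1$, then $\Lambda\ge e^{-1}\sup\Lambda$ on a set of measure at least $c(1+|w|)^{-d/s'}$. Therefore $\sup\Lambda\le C(1+|w|)^{d/s'}\int\Lambda$. The second claim follows from (3) and the Cauchy–Schwarz inequality. ∎

By (c), $S_\theta$ and $I_\theta$ extend continuously to $\mathcal H$. By (d) with $\chi=1$, we have $E_\theta S_\theta=0$ and $E_\theta D^2\ell_\theta=-I_\theta$.

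### S2 Moments and identifiability

Define $\rho(\theta)=(\rho_1,\ldots,\rho_6)$ by
$$\rho_1=E\Lambda(x),\qquad\rho_2=E\Lambda(x)G(x),\qquad\rho_3=E\Lambda(x)\{G(x)^2+\sigma_\eta^2\},$$
$$\rho_4=E\Lambda(x)\Lambda(x'),\qquad\rho_5=E\Lambda(x)\Lambda(x')G(x'),\qquad\rho_6=E\Lambda(x)\Lambda(x')G(x)G(x').$$
The value of $\rho(\theta)$ at $(x,x')$ is a smooth function of $(\theta(x),\theta(x'))$. For square-integrable $e=(e_1,\ldots,e_6)$ of the same form, put
$$U(e)=\sum_j\{e_1(x_j)+e_2(x_j)y_j+e_3(x_j)y_j^2\}+\sum_{j\ne l}\{e_4(x_j,x_l)+e_5(x_j,x_l)y_l+e_6(x_j,x_l)y_jy_l\}.$$
The Mecke formula, the Cauchy–Schwarz inequality and Lemma 1(a) give
$$E_\theta U(e)=\langle e,\rho(\theta)\rangle,\qquad E_\theta U(e)^2\le C\|e\|_2^2. \tag{4}$$
Let $H(\theta,\theta')$ be the $L^2$ distance between the square roots of the densities of $Z$.

**Lemma 2.** *Let $\theta,\theta'\in\Theta$.*

*(a) $\|\theta-\theta'\|_2\le C\|\rho(\theta)-\rho(\theta')\|_2\le C'H(\theta,\theta')$.*

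*(b) There is a linear map $L_\theta$ into $\mathcal H$ such that $L_\theta D\rho(\theta)[h]=h$ for bounded $h\in\mathcal T_\theta$, and*
$$|L_\theta e|(x)\le C\int\{|e(x,x')|+|e(x',x)|\}\,dx'+C\|e\|_1. \tag{5}$$
*If $\theta\in\Theta_s$, then also $\|L_\theta e\|_{(s)}\le C\|e\|_{(s)}$.*

*(c) $I_\theta[h,h]\ge c\|h\|_2^2$ for all $h\in\mathcal T_\theta$.*

*Proof.* Let $K_u$ and $K_v$ be the covariance functions of $\log\Lambda$ and $G$. Let $K_{uv}(x,x')=\phi(x)^T\Sigma_{uv}\psi(x')$ and $\nu^*=\rho_2/\rho_1$. Exponential tilting of the Gaussian law, as in Xu et al. (2024), gives
$$K_u=\log\frac{\rho_4}{\rho_1(x)\rho_1(x')},\qquad K_{uv}=\frac{\rho_5}{\rho_4}-\nu^*(x'),\qquad K_v=\frac{\rho_6}{\rho_4}-\frac{\rho_5(x,x')\rho_5(x',x)}{\rho_4^2}. \tag{6}$$
The pairs $(\sigma_{uk}^2,\phi_k)$ and $(\sigma_{vl}^2,\psi_l)$ are the eigenpairs of $K_u$ and $K_v$. The other parameters are
$$\begin{aligned}\Sigma_{uv}&=\iint\phi(x)K_{uv}(x,x')\psi(x')^T,&\mu&=\log\rho_1-\tfrac12\sum_k\sigma_{uk}^2\phi_k^2,\\ \nu&=\nu^*-\phi^T\Sigma_{uv}\psi,&\sigma_\eta^2&=\int(\rho_3/\rho_1-\nu^{*2})-\sum_l\sigma_{vl}^2.\end{aligned} \tag{7}$$

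On $\Theta$ all these quantities are bounded, and $\rho_1,\rho_4\ge c$. So (6) and (7) are Lipschitz in $L^2$. Eigenvalues change by at most the operator norm of a perturbation. Up to sign, eigenfunctions of simple eigenvalues change by at most $2\sqrt2$ times that norm divided by the spectral gap (Bosq, 2000, Lemmas 4.2 and 4.3). The sign condition gives $\|\phi_k-\phi_k'\|_2\le2\le M\|\phi_k+\phi_k'\|_2$, and likewise for $\psi$. This proves the first inequality in (a). The second follows from (4), because $|E_\theta U(e)-E_{\theta'}U(e)|\le CH(\theta,\theta')\|e\|_2$.

For (b), differentiate (6) at $\rho(\theta)$ in direction $e$ to obtain $\dot K_u,\dot K_{uv},\dot K_v$. Set
$$\dot\sigma_{uk}^2=\langle\phi_k,\dot K_u\phi_k\rangle,\qquad\dot\phi_k=\sum_{l\ne k}\frac{\langle\phi_l,\dot K_u\phi_k\rangle}{\sigma_{uk}^2-\sigma_{ul}^2}\phi_l+\frac1{\sigma_{uk}^2}\Big(\dot K_u\phi_k-\sum_l\langle\phi_l,\dot K_u\phi_k\rangle\phi_l\Big).$$
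Do the same for $K_v$, and then differentiate (7). This defines $L_\theta e=\dot\theta$, and both bounds can be read from the formulas. If $e=D\rho(\theta)[h]$, then $\dot K_u$ is the derivative of $\sum_k\sigma_{uk}^2\phi_k(x)\phi_k(x')$ in direction $h$. Substituting it and using $c_{kl}(h)=0$ returns the corresponding coordinates of $h$. The same holds for $K_v$, and hence for (7).

Finally, $\langle e,D\rho(\theta)[h]\rangle=E_\theta U(e)S_\theta[h]$, so $\|D\rho(\theta)[h]\|_2^2\le CI_\theta[h,h]$ by (4). By (5), $L_\theta$ is bounded in $L^2$. This proves (c) for bounded $h$, and such $h$ are dense in $\mathcal T_\theta$. ∎

### S3 The least favorable direction

**Lemma 3.** *For $\theta\in\Theta_s$ we have $\|g_\theta\|_{(s)}\le C$. The map $\theta\mapsto g_\theta$ is uniformly continuous on $\Theta_s$ in the supremum norm.*

*Proof.* We first find the form of the information operator. Put
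$$\pi_t=E\{\lambda_t(y,w)\mid Z\},\qquad[X]_t=E\{\lambda_t(y,w)X\mid Z\}/\pi_t,\qquad s_t=\nabla_t\log\lambda_t .$$
Thus $[\cdot]_t$ is conditional expectation given $(Z,y)$ under the finite measure $\lambda_t\,dy\,d\Pr_\theta$.

Adding a point $(x,y)$ to $Z$ multiplies the complete likelihood by $\lambda_t$, with $t=\beta(x)$. So for bounded $g\in\mathcal H$,
$$S_\theta[g](Z\cup\{(x,y)\})-S_\theta[g](Z)=g_\beta(x)^T[s_t]_t+[X_t]_t,$$
where $X_t=D\ell^c_\theta[g]-S_\theta[g]+g_{\sigma_\eta^2}\,\partial\log\lambda_t/\partial\sigma_\eta^2$.

If $h_\tau=0$, then $D\ell^c_\theta[h]$ is the sum of $h_\beta(x_j)^Ts_{\beta(x_j)}(y_j,w)$ minus its conditional mean given $w$. Applying the Mecke formula to $I_\theta[h,g]=E\,D\ell^c_\theta[h]S_\theta[g]$ therefore gives
$$I_\theta[h,g]=\int h_\beta(x)^T\{A(\beta(x))g_\beta(x)+B_g(\beta(x))\}\,dx, \tag{8}$$
where
$$A(t)=E\int\pi_t[s_t]_t[s_t]_t^T\,dy,\qquad B_g(t)=E\int\pi_t[s_t]_t[X_t]_t\,dy .$$

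Derivatives in $t$ obey $\nabla\pi_t=\pi_t[s_t]_t$ and $\nabla[X]_t=[\nabla X+Xs_t]_t-[X]_t[s_t]_t$. Hence every derivative of the two integrands is a finite sum of terms $\pi_t\prod_i[Y_i]_t$. Each $Y_i$ is a polynomial in $(y,w,t)$, except that for $B_g$ one of them also carries the factor $D\ell_\theta^c[g]-S_\theta[g]$ or $g_{\sigma_\eta^2}$.

Under $\lambda_t\,dy\,d\Pr_\theta$, with $t$ bounded, the polynomials have bounded moments of all orders. The extra factor has $L^{3/2}$ norm at most $C\|g\|_2$, by Lemma 1(c) and Hölder's inequality. Jensen's and Hölder's inequalities now show that $A$ and $B_g$ are smooth. On bounded sets their derivatives of each order are bounded by $C$ and $C\|g\|_2$, respectively. In particular, (8) extends to all $g\in\mathcal H$.

Take $g=h$ with $h_\beta=z1_Q$, where $z$ is a unit vector and $Q$ is a small cube. By (8),
$$I_\theta[h,h]=\int_Qz^TA(\beta(x))z\,dx+O(|Q|^{3/2}).$$
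By Lemmas 1(c) and 2(c) and the bound $\|h-J_\theta h\|_\infty\le C|Q|$, we also have $I_\theta[h,h]^{1/2}\ge c|Q|^{1/2}-C|Q|$. Shrinking $Q$ gives $A(\beta(x))\ge c\,\mathrm{Id}$ for all $x$.

Now take $g=g_\theta$, for which $\|g\|_2\le C$ by coercivity. For $h_\tau=0$, (2) and the form of $J_\theta$ give
$$I_\theta[h,g]=\langle a,J_\theta h\rangle+I_\theta[h-J_\theta h,g]=\int h_\beta^T(a_\beta+A_0\beta),$$
with a constant matrix $A_0$ of norm at most $C$. Comparison with (8) yields
$$g_\beta=A(\beta)^{-1}\{a_\beta+A_0\beta-B_g(\beta)\},$$
so $\|g_\theta\|_{(s)}\le C$.

If $\theta_j\to\theta$ uniformly, every subsequence of $g_{\theta_j}$ has a further subsequence converging uniformly to some $g\in\mathcal T_\theta$. For bounded $h\in\mathcal T_\theta$, Lemma 1(b) and (d) allow passage to the limit in $I_{\theta_j}[g_{\theta_j},J_{\theta_j}h]=\langle a,J_{\theta_j}h\rangle$. Thus $g=g_\theta$. Compactness makes the continuity uniform. ∎

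Lemmas 1(b) and 3 imply
$$|\chi_\theta|\le CR^C,\qquad|\chi_\theta-\chi_{\theta'}|\le CR^C(\|\theta-\theta'\|_\infty+\|g_\theta-g_{\theta'}\|_\infty). \tag{9}$$

Let $\theta$ be interior and let $h\in\mathcal T_\theta$ have finite Hölder norm. Orthonormalize the components of $\theta+th$ by the inverse square roots of their Gram matrices. This gives a path in $\Theta_s$ with derivative $h$. Its density is smooth in $t$ and its Fisher information is continuous, so it is differentiable in quadratic mean with score $S_\theta[h]$. By Lemma 3, $\chi_\theta$ is one of these scores, and by (2) it represents the derivative of $\langle a,\theta\rangle$. It is therefore the efficient influence function (Van der Vaart, 1998, Lemma 7.6 and sec. 25.3).

### S4 Proof of Theorem 1

We use the following spline facts (Schumaker, 2007, chs. 4, 6 and 12). The B-splines $\gamma_j$ are nonnegative, sum to one, and satisfy $\int\gamma_j\le C/q$. For $f=\sum_jf_j\gamma_j$,
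$$\sum_jf_j^2\le Cq\|f\|_2^2,\qquad\|f\|_\infty\le Cq^{1/2}\|f\|_2,\qquad\|\nabla f\|_\infty\le Cq^{1/d}\|f\|_\infty .$$
Every $f$ with $\|f\|_{(s)}\le C$ has a spline approximant with uniform error $O(q^{-s/d})$, and for $s>2$ its second derivatives also converge.

Drop the subscript $\theta_0$ from $\ell,S,I,J,g,\chi$ and $E$. Let $g_n$ and $\theta_n$ be such approximants of $g$ and $\theta_0$, with the components of $\theta_n$ orthonormalized as above. This preserves the approximation orders, and $\theta_n\in\Theta$ for large $n$. Put
$$\Delta=\hat\theta-\theta_0,\qquad\epsilon_n^2=q/n+q^{-2s/d}=o(n^{-1/2}),\qquad\delta=\|\Delta\|_2+\epsilon_n .$$

**Step 1: a preliminary rate.** Let $\bar\epsilon_n^2=q\log n/n+q^{-2s/d}+|\xi|$. The splines in $\Theta$ have a $1/n$-net in the supremum norm whose log-cardinality is $O(q\log n)$. Let $\theta'$ be a net point nearest to $\hat\theta$. By Lemma 1(b), $n\mathbb P_n|\ell_{\hat\theta}-\ell_{\theta'}|=O_P(1)$.

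The mean absolute value of a log-likelihood ratio is at most the divergence plus two. So Lemma 1(c) gives $\mathbb P_n(\ell_{\theta_n}-\ell)=O_P(\bar\epsilon_n^2)$. Since $P_\xi(\theta_n)=O(|\xi|)$, the definition of $\hat\theta$ yields $\mathbb P_n(\ell_{\theta'}-\ell)\ge-O_P(\bar\epsilon_n^2)$.

For fixed $\theta$, Markov's inequality applied to the square root of the likelihood ratio gives
$$\Pr\{\mathbb P_n(\ell_\theta-\ell)\ge-t\}\le\exp[n\{t-H^2(\theta,\theta_0)\}/2].$$
A union bound over the net and Lemma 2(a) show that $\|\Delta\|_2=O_P(\bar\epsilon_n)$. Hence $\|\Delta\|_\infty=O_P(q^{1/2}\bar\epsilon_n)$. By A1–A3, $\|\Delta\|_\infty\le n^{-c}$ with probability tending to one.

On this event, for $r=|x-x'|$,
$$|\hat\theta(x)-\hat\theta(x')|\le C\min\{nr,\ r^{\min(s,1)}+n^{-c}\}.$$
Treating $r\le n^{-2}$ and $r>n^{-2}$ separately shows that $\hat\theta$ is bounded in the Hölder norm of exponent $\min(s,1/2,c/2)$. All of Lemma 1(b) therefore applies on the segment from $\theta_0$ to $\hat\theta$.

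**Step 2: empirical bounds.** For fixed $b$, uniformly over splines $h,h'$,
$$\mathbb P_nR^b\|h\|_Z^2=O_P(1)\|h\|_2^2, \tag{10}$$
$$|\mathbb P_nS[h]|+|(\mathbb P_n-E)D^2\ell[h,g]|=O_P(\epsilon_n)\|h\|_2, \tag{11}$$
$$|(\mathbb P_n-E)D^2\ell[h,h']|+|(\mathbb P_n-E)S[h]S[h']|=o_P(1)\|h\|_2\|h'\|_2. \tag{12}$$

For (10), note that $f^2\le\sum_jf_j^2\gamma_j$. By Lemma 1(a), each variable $R^b\sum_l\gamma_j(x_l)$ has mean and variance $O(1/q)$. By Chebyshev's inequality, all their sample means are $O(1/q)$ outside an event of probability $O(q^2/n)$.

For (11), take an orthonormal spline basis $\{e_i\}$ of the directions. The squared norm of each linear form is the sum of its $O(q)$ squared values at the $e_i$. Each of these has expectation $O(1/n)$, by Lemma 1(a) and (b).

For (12), $\sum_i|e_i(x)|^2\le Cq$. So the expected squared Hilbert–Schmidt norms are at most
$$\frac Cn\sum_{i,j}\Big(1+\int|e_i|^2|e_j|^2\Big)=O(q^2/n).$$

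Call $h$ *small* if it is the sum of a spline of $L^2$ norm $O_P(\delta)$ and a nonrandom function of supremum norm $O(q^{-s/d})$. Both $\Delta$ and $\theta_n-\theta_0$ are small. Treating the nonrandom part by its moments, we obtain for small $h$ that
$$\begin{gathered}\mathbb P_nR^b\|h\|_Z^2=O_P(\delta^2),\qquad|\mathbb P_nS[h]|+|(\mathbb P_n-E)D^2\ell[h,g]|=O_P(\epsilon_n\delta),\\ \mathbb P_nD^2\ell[h,h]=-I[h,h]+O_P(\epsilon_n\delta)+o_P(\delta^2).\end{gathered} \tag{13}$$

**Step 3: proof of (i).** Expand $\mathbb P_n(\ell_{\hat\theta}-\ell)$ to second order. The remainder is $O_P(\|\Delta\|_\infty\delta^2)$, by Lemma 1(b) and (13). Similarly, $\mathbb P_n(\ell_{\theta_n}-\ell)=O_P(\epsilon_n^2)$. Also $P_\xi(\theta_n)=P_\xi(\theta_0)+o(|\xi|)$. Comparing the objective at $\hat\theta$ and at $\theta_n$ gives
$$\tfrac12I[\Delta,\Delta]+P_\xi(\Delta)\le O_P(\epsilon_n\delta)+o_P(\delta^2)+o(|\xi|)+2|P_\xi(\theta_0,\Delta)| .$$
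By (1) and Lemma 2(c), $I[\Delta,\Delta]\ge c\|\Delta\|_2^2$ with probability tending to one.

If $\xi\ne0$, approximate the Hessians of $\theta_0$ in $L^2$ by smooth functions supported in the interior of $\mathcal S$, and integrate by parts twice. For every $t>0$ this gives
$$|P_\xi(\theta_0,\Delta)|\le t|\xi|^{1/2}P_\xi(\Delta)^{1/2}+C_t|\xi|\,\|\Delta\|_2 .$$
Since $t$ is arbitrary and $\|\Delta\|_2=o_P(1)$, we conclude that
$$\delta^2+P_\xi(\Delta)=O_P(\epsilon_n^2)+o_P(|\xi|)=o_P(n^{-1/2}). \tag{14}$$

**Step 4: proof of (ii).** Let $\hat g=J_{\hat\theta}g_n$. It differs from $g_n$ by linear combinations of the estimated components, with coefficients $O(\delta)$. Hence $\hat g-g$ is small, $\|\hat g\|_\infty=O_P(1)$, and $P_\xi(\hat g-g)=o_P(n^{-1/2})$.

With probability tending to one, no inequality defining $\Theta$ is active at $\hat\theta$. As $\hat g$ is a tangent spline direction,
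$$\mathbb P_nS_{\hat\theta}[\hat g]=2P_\xi(\hat\theta,\hat g)=2P_\xi(\theta_0,g)+o_P(n^{-1/2}),$$
by (14) and the Cauchy–Schwarz inequality. On the other hand, Lemma 1(b) and (13) give
$$\mathbb P_nS_{\hat\theta}[\hat g]=\mathbb P_nS[\hat g]+\mathbb P_nD^2\ell[\Delta,\hat g]+O_P(\delta^2)=\mathbb P_n\chi-I[\Delta,g]+O_P(\delta^2).$$
By (1) and (2), $I[\Delta,g]=\langle a,\Delta\rangle+O(\delta^2)$. Together with (14) and the central limit theorem, this proves (ii).

**Step 5: proof of (iii).** By Lemma 1(b), $|S_{\hat\theta}[h]-S[h]|\le CR^C\|h\|_Z\|\Delta\|_\infty$. So (10) and (12) give
$$\mathbb P_nS_{\hat\theta}[h]^2=I[h,h]+o_P(1)\|h\|_2^2$$
uniformly over splines. Taking $h=\hat g$ shows that $\hat V\ge V_{\theta_0}-o_P(1)$.

For $h\in\mathcal T_{\hat\theta}$ we have $\|h-Jh\|_2\le C\|\Delta\|_2\|h\|_2$. By coercivity, the expression maximized in $\hat V$ is therefore at most
$$2\langle a,Jh\rangle-\{1-o_P(1)\}I[Jh,Jh]+o_P(1)\|Jh\|_2\le V_{\theta_0}+o_P(1).\qquad∎$$

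### S5 Proof of Theorem 2

All bounds in this section are uniform over $\theta\in\Theta_s$.

**Step 1: the pilot.** Let $s'=\min(s,1)$ and use the first $\lceil\sqrt n\rceil$ subjects. Through (4), estimate the coefficients of $\rho(\theta)$ in an orthonormal basis of functions that are constant on the cells of a grid of mesh $1/N$, where $N=\lceil n^{1/(4d+4)}\rceil$. The resulting estimator satisfies
$$E\|\hat\rho-\rho(\theta)\|_2^2\le C(N^{2d}n^{-1/2}+N^{-2s'})\le CN^{-2s'}.$$
Let $\tilde\theta$ minimize $\|\hat\rho-\rho(\cdot)\|_2$ over a finite $1/n$-net of $\Theta_s$ in the supremum norm, and put $h=\theta-\tilde\theta$. Lemma 2(a) and the interpolation inequality $\|h\|_\infty\le C\|h\|_2^{2s'/(2s'+d)}$ give
$$\|h\|_\infty=O_P(n^{-c_0}),\qquad c_0=\frac{s'^2}{(2d+2)(2s'+d)}.$$
Set $k_0=\lceil1/c_0\rceil$. From now on we condition on $\tilde\theta$.

**Step 2: expansion of the bias.** Let $F(\theta)=\langle a,\theta\rangle-E_\theta\chi_{\tilde\theta}$ and
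$$b=L_{\tilde\theta}\{\rho(\theta)-\rho(\tilde\theta)\}.$$
By Lemma 2(b), $\|b\|_{(s)}\le C$ and $\|b\|_\infty\le C\|h\|_\infty$. We express $F(\theta)$ as a polynomial in $b$, up to a negligible error.

Call a $k$-linear form *tame* if it is bounded by $C\Omega(h_1,\ldots,h_k)$. Call a $k$-linear map into $\mathcal H$ tame if its value at $x$ is bounded by a constant times
$$\bar\Omega(h_1,\ldots,h_k)(x)=\sum_{A\subseteq\{1,\ldots,k\}}\Omega(h_i:i\notin A)\prod_{i\in A}|h_i(x)| .$$
Substituting tame maps into a tame map or form preserves tameness, as one sees by multiplying out these bounds.

The maps $L_{\tilde\theta}D^k\rho(\tilde\theta)$ are tame by (5). The forms $D^kF(\tilde\theta)$ are tame by Lemma 1(d) and (9). By (1), $h-J_{\tilde\theta}h$ is a tame quadratic map evaluated at $h$. Furthermore, Lemma 2(b) and (2) give
$$L_{\tilde\theta}D\rho(\tilde\theta)[h]=h+\{L_{\tilde\theta}D\rho(\tilde\theta)-\mathrm{Id}\}[h-J_{\tilde\theta}h],\qquad DF(\tilde\theta)[h]=DF(\tilde\theta)[h-J_{\tilde\theta}h].$$

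Apply Taylor's theorem on the convex set $\mathcal K$. It shows that $b-h$ and $F(\theta)-F(\tilde\theta)$ are sums of tame terms of degrees $2,\ldots,k_0$ in $h$, with remainders $O(\|h\|_\infty^{k_0+1})$ in the supremum norm. Substitute $h=b-(b-h)$ into the second expansion $k_0$ times, discarding terms of degree above $k_0$. Since $F(\tilde\theta)=\langle a,\tilde\theta\rangle$, this yields
$$F(\theta)=\langle a,\tilde\theta\rangle+\sum_{k=2}^{k_0}F_k[b,\ldots,b]+O(\|h\|_\infty^{k_0+1}). \tag{15}$$
The forms $F_k$ are tame and depend only on $\tilde\theta$. The remainder is $O_P(1/n)$.

**Step 3: the estimator.** Split the remaining subjects into $k_0$ blocks of size of order $n$. With $\mathbb P^{(j)}$ the average over block $j$, define for $f\in\mathcal H$
$$\hat b_j(f)=\mathbb P^{(j)}U(L_{\tilde\theta}^*f)-\langle L_{\tilde\theta}^*f,\rho(\tilde\theta)\rangle .$$
By (4), this is unbiased for $\langle f,b\rangle$, with variance at most $C\|f\|_2^2/n$.

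Let $q=n^{2d/(4s+d)}$, $q_0=\min(n,q)$, $q_1=(q_0q)^{1/2}$ and $q_2=q$. Let $\Pi_i$ be the orthogonal projection in $\mathcal H$ onto piecewise polynomials of degree $\lceil s\rceil-1$ on $\lceil q_i^{1/d}\rceil^d$ equal cubes. Put
$$\Gamma_0=\Pi_0,\qquad\Gamma_1=\Pi_1-\Pi_0,\qquad\Gamma_2=\Pi_2-\Pi_1,\qquad\Gamma_3=\mathrm{Id}-\Pi_2,$$
and $b^i=\Gamma_ib$. Then $b=\sum_ib^i$, $\|b^i\|_\infty\le C\|b\|_\infty$, and $\|b^i\|_\infty\le Cq_{i-1}^{-s/d}$ for $i\ge1$.

For $i\le2$, define the piecewise polynomial $\hat b_j^i$ by $\langle f,\hat b_j^i\rangle=\hat b_j(\Gamma_if)$. It is unbiased for $b^i$. The kernel of $\Gamma_i$ at a fixed point has squared $L^2$ norm $O(q_i)$, so
$$\sup_xE|\hat b_j^i(x)|^2\le C(\|b\|_\infty^2+q_i/n). \tag{16}$$

Expand $F_k[b,\ldots,b]$ into the terms $F_k[b^{i_1},\ldots,b^{i_k}]$, and retain those with
$$i_1+\cdots+i_k-\max_ji_j\le2. \tag{17}$$
Estimate a retained term by $F_k[\hat b_1^{i_1},\ldots,\hat b_k^{i_k}]$, interpreted as follows. At most one index equals 3. If $i_j=3$, let $t\in\mathcal H$ represent the linear form in slot $j$ after the other slots have been filled, and use $\hat b_j(\Gamma_3t)$. Each estimate is unbiased, because the blocks are independent.

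Let $\hat F$ be the sum of these estimates over all retained terms and all $k=2,\ldots,k_0$. Define
$$\hat T_n=\langle a,\tilde\theta\rangle+\mathbb P'\chi_{\tilde\theta}+\hat F,$$
where $\mathbb P'$ averages over all subjects not used for the pilot.

**Step 4: truncation bias.** A discarded term is bounded by $C\prod_j\|b^{i_j}\|_\infty$. If $q<n$, then $b^1=b^2=0$, so a nonzero discarded term has two indices equal to 3 and is $O(q^{-2s/d})$.

If $q\ge n$, consider the second largest index of a discarded term.

- If it is 3, the term is $O(q^{-2s/d})$.
- If it is 2, a third index is positive, and the term is $O\{(q_0q_1^2)^{-s/d}\}=O\{(n^2q)^{-s/d}\}$.
- If it is 1, at least four indices are positive, and the term is $O(n^{-4s/d})$.

Since $q\le n^2$, the total in all cases is $O(q^{-2s/d})=O(n^{-4s/(4s+d)})$.

**Step 5: variance.** Order the slots of a retained term so that $i_1\le\cdots\le i_k$. Its estimation error is the telescoping sum
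$$\sum_{j=1}^kF_k[\hat b_1^{i_1},\ldots,\hat b_{j-1}^{i_{j-1}},\ \hat b_j^{i_j}-b^{i_j},\ b^{i_{j+1}},\ldots,b^{i_k}].$$
Let $f_l$, $l\ne j$, be the other arguments of the $j$th summand, and let $t_j$ represent the linear form in slot $j$. Given the $f_l$s, the summand has second moment at most $C\|t_j\|_2^2/n$.

Tameness gives $\|t_j\|_2\le C\|\bar\Omega(f_l:l\ne j)\|_2$. Each term of $\bar\Omega$ is an average of products containing every $|f_l|$ exactly once. So Jensen's inequality and independence give
$$E\|t_j\|_2^2\le C\prod_{l\ne j}\sup_xE|f_l(x)|^2 .$$
By (16), the variance of the estimate is at most
$$\frac Cn\prod_{l=1}^{k-1}\big(\|b\|_\infty^2+q_{i_l}/n\big).$$

If $s>d/4$, then $q/n\to0$ and $\|b\|_\infty=o_P(1)$, so this is $o_P(1/n)$. If $s\le d/4$, then $q_i/n=(q/n)^{i/2}\ge1$, and (17) bounds the variance by $Cq/n^2=Cn^{-8s/(4s+d)}$.

**Step 6: conclusion.** Combining (15) with Steps 4 and 5,
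$$\hat T_n-\langle a,\theta\rangle=(\mathbb P'-E_\theta)\chi_{\tilde\theta}+O_P(n^{-4s/(4s+d)})+o_P(n^{-1/2}).$$
By (9) and Lemma 3, $E_\theta(\chi_{\tilde\theta}-\chi_\theta)^2=o_P(1)$. Hence the first term equals $\mathbb P_n\chi_\theta+o_P(n^{-1/2})$. Finally, $V_\theta=\langle a,g_\theta\rangle$ is uniformly continuous by Lemma 3, so $V_{\tilde\theta}$ is uniformly consistent. ∎

### S6 Proof of Theorem 3

Let $\theta_0$ be the interior point in the statement. Unmarked parameters refer to $\theta_0$. Changing $\Sigma_{uv,kl}$ by $c_1/\sqrt n$ gives an $n$-sample divergence of at most $Cc_1^2$, by Lemma 1(c). For small $c_1$, the two-point testing bound proves the theorem when $s>d/4$. Assume from now on that $s\le d/4$.

**Step 1: two priors.** Divide $\mathcal S$ into $q\asymp n^{2d/(4s+d)}$ equal cubes with centers $z_j$. Put $\delta=c_1q^{-s/d}$, with $c_1$ small. Choose smooth functions $\omega\not\equiv0$ and $\tilde\omega$, with values in $[0,1]$ and supports inside the open unit cube, such that $\tilde\omega=1$ on the support of $\omega$. Let $\omega_j,\tilde\omega_j$ be their rescalings to cube $j$.

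For $t\in\{0,\delta\}$, put $t_j=t\psi_l(z_j)$ and draw independent signs with $\Pr(\zeta_j=\pm1)=(1\pm t_j)/2$. On cube $j$, replace $\mu$ and $\psi_l$ by
$$\mu+\log\varrho_j,\qquad\psi_l+\delta\zeta_j\omega_j,\qquad\text{where}\quad\varrho_j=1-\tilde\omega_j+\frac{\tilde\omega_j}{1+\zeta_jt_j}.$$
The law of $w$ is left unchanged. Both perturbations have Hölder norm $O(c_1)$ and supremum norm $O(\delta)$.

Let $\Gamma=\mathrm{Id}+O(\delta)$ be the Gram matrix of the perturbed vector $\psi^\zeta$. Let $O$ be the orthogonal matrix near the identity that diagonalizes $\Gamma^{1/2}\mathrm{diag}(\sigma_v^2)\Gamma^{1/2}$. It is a smooth function of $\Gamma$, because the eigenvalues are simple.

The components $O^T\Gamma^{-1/2}\psi^\zeta$ and scores $O^T\Gamma^{1/2}v$ describe the same process and satisfy the model constraints. For small $c_1$ and large $n$, the resulting parameter belongs to $\Theta_s$ for every $\zeta$. Its cross-covariance matrix is $\Sigma_{uv}\Gamma^{1/2}O$.

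**Step 2: separation.** For each $l'$, the variable $\delta\sum_j\zeta_j\int\omega_j\psi_{l'}$ has mean $\delta t\,(\int\omega)\langle\psi_l,\psi_{l'}\rangle+o(\delta^2)$. Its standard deviation is $O(\delta q^{-1/2})=o(\delta^2)$. Up to $o_P(\delta^2)$, therefore, $\Gamma$ is the identity with its $l$th diagonal entry increased by $2\delta t\int\omega+\delta^2\int\omega^2$.

Since $O=\mathrm{Id}$ when $\Gamma$ is diagonal, the $(k,l)$ entry of the new cross-covariance is
$$\Sigma_{uv,kl}\Big(1+\delta t\int\omega+\tfrac12\delta^2\int\omega^2\Big)+o_P(\delta^2).$$
The two priors thus concentrate at values separated by $|\Sigma_{uv,kl}|\,\delta^2\int\omega\asymp r_n$.

**Step 3: indistinguishability.** Reveal the original scores $w_1,\ldots,w_n$, whose law is the same under both priors. This can only increase the total variation distance. Given these scores and $\zeta$, the data form a Poisson process. Its intensity for subject $i$ on cube $j$ is $\Lambda_i(x)\varrho_j(x)\mathsf n_{\zeta_j}$, where
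$$\mathsf n_\pm=\mathsf n\{y-G_i(x)\mp\delta v_{il}\omega_j(x)\}.$$

Under either prior, the mean of this intensity is
$$\bar\lambda=\Lambda_i(x)(\mathsf n_++\mathsf n_-)/2 .$$
Indeed, on the support of $\omega_j$ the factor $\varrho_j$ cancels the tilt in the law of $\zeta_j$. Elsewhere $\mathsf n_+=\mathsf n_-$ and $E\varrho_j=1$.

Write the intensity on cube $j$ as $\bar\lambda(1+D_{j,\zeta_j})$, so that $D_{j,\zeta_j}$ has prior mean zero. We have $|\varrho_j-1|\le C\delta$ and
$$\int\frac{(\mathsf n_+-\mathsf n_-)^2}{\mathsf n_++\mathsf n_-}\,dy\le2\int(\sqrt{\mathsf n_+}-\sqrt{\mathsf n_-})^2dy\le C\delta^2v_{il}^2 .$$
By the law of large numbers, on an event of probability tending to one and for all $j$,
$$\|D_{j,\pm}\|_{L^2(\bar\lambda)}^2\le\frac{C\delta^2}q\sum_{i=1}^n(1+v_{il}^2)\sup\Lambda_i\le\frac{C\delta^2n}q\le Cc_1^2q^{-1/2}.$$

Under the Poisson law with intensity $\bar\lambda$, the likelihood ratios for intensities $\bar\lambda(1+D)$ and $\bar\lambda(1+D')$ have product moment $\exp\langle D,D'\rangle_{\bar\lambda}$. Let $\zeta'$ be an independent copy of $\zeta$. The second moment of either mixture likelihood ratio is then
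$$\prod_{j=1}^qE\exp\langle D_{j,\zeta_j},D_{j,\zeta_j'}\rangle_{\bar\lambda}\le(1+Cc_1^4/q)^q\le e^{Cc_1^4},$$
because the linear term of each exponential has mean zero. Both mixtures are thus close to the same Poisson law, and their total variation distance is at most $Cc_1^2+o(1)$.

Any estimator defines a test between the two priors, by choosing the nearer of the two values in Step 2. Under at least one prior, its error must therefore exceed one third of their separation with probability at least $(1-Cc_1^2)/2-o(1)$. For small $c_1$ and large $n$, this is greater than $1/3$. ∎
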